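# Adaptation Algorithm and Theory for Halfspaces: A Sharp Accuracy Threshold for Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the discrepancy of halfspaces can be certified in truly subexponential time. For arbitrary source and target distributions over $\{0,1\}^d$, arbitrary labels and arbitrary weights, we give an adaptation algorithm that returns predictions together with a certificate of their quality. At accuracy $\epsilon$ it runs in time $\exp\big(\widetilde O(d\,(\epsilon^2d)^{-c})\big)$, for an absolute constant $c>0$. This is $2^{d^{1-\Omega(1)}}$ whenever $\epsilon=d^{-a}$ with $a<1/2$. The value $1/2$ is best possible unless noisy parities can be learned in time $2^{d^{1-\Omega(1)}}$. The same method agnostically learns halfspaces under every distribution throughout this range. It also learns intersections and majority votes of $d^{1/2-\Omega(1)}$ halfspaces.

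## 1. Introduction

Classifiers for text and images are often trained on one population and used on another. In *domain adaptation*, the learner has labeled data from a source domain and unlabeled data from a target domain, and must predict well on the latter. This is not always possible (Ben-David and Urner, 2012), so the learner also needs to know when its predictions can be trusted.

The standard theory answers this question with the *discrepancy* between the two distributions (Kifer et al., 2004; Ben-David et al., 2006; Mansour et al., 2009). Cortes, Mohri and Muñoz Medina (2014) refined it into a generalized discrepancy, which they minimize efficiently for the squared loss. For classification, the theory has lacked comparable algorithms. Even for halfspaces, bounding the discrepancy requires certifying that no halfspace separates the two samples much better than chance.

Efficient certificates are known under assumptions such as a Gaussian source (Klivans et al., 2024; Chandrasekaran et al., 2024). Without such assumptions, polynomial time is unlikely (Klivans et al., 2026), and improving on exponential time is already difficult. Diakonikolas et al. (2025) agnostically learn disjunctions in time $2^{\widetilde O(d^{1/3})}$. Alman et al. (2026) learn functions of a constant number of halfspaces in time $2^{\widetilde O(\sqrt d)}$, without noise. For agnostic learning of halfspaces over the cube, the best published bound we know is $2^{O(d/\log\log d)}$ (arXiv:2612.42369).

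There is also a barrier. A parity has correlation $\Omega(d^{-1/2})$ with a halfspace, so certification at accuracy of order $d^{-1/2}$ is as hard as learning parity with noise. We show that this barrier marks the exact threshold: every accuracy $d^{-a}$ with $a<1/2$ can be reached in time $2^{d^{1-\Omega(1)}}$, for all distributions.

We define the scenario (Section 2) and present the algorithm (Section 3). We then give its guarantees and the matching lower bound (Section 4). Section 5 proves the approximation theorem on which the algorithm rests.

## 2. Learning scenario

The input space is $\{0,1\}^d$, with $d\ge3$. The hypothesis set $H$ consists of all functions $h=1[M\ge0]$, where $M$ is affine with real coefficients. For $a,b\in[0,1]$, let $L(a,b)=a+b-2ab$. This is the zero-one loss extended to randomized predictions. We write $\mathcal L_D(f,f')=\mathbb E_{x\sim D}L(f(x),f'(x))$.

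The source domain $(Q,f_Q)$ and the target domain $(P,f_P)$ each consist of an arbitrary distribution and an arbitrary binary labeling function. The learner receives $N$ independent points $x_1,\dots,x_N$. With probability $1/2$, a point is drawn from $Q$, labeled by $f_Q$ and placed in $\mathcal S$. Otherwise it is drawn from $P$ and placed, unlabeled, in $\mathcal T$. The empirical losses $\widehat{\mathcal L}_Q$ and $\widehat{\mathcal L}_P$ are the sums of the losses over $\mathcal S$ and $\mathcal T$, divided by $N/2$.

For $W\ge1$, let
$$\beta_W=\sum_x\big(P(x)-WQ(x)\big)_+ .$$
Thus $\beta_1$ is the total variation distance, and $\beta_W=0$ when the density ratio is at most $W$.

Running times count real arithmetic operations, evaluations of elementary functions and Gaussian draws. The letter $C$ denotes absolute constants, which may change from line to line.

## 3. Algorithm

### 3.1 Previous work

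The discrepancy is
$$\mathrm{disc}(P,Q)=\max_{h,h'\in H}|\mathcal L_P(h,h')-\mathcal L_Q(h,h')|.$$
Cortes et al. (2014) observe that this maximum is too pessimistic. They compare a candidate only with a convex set of surrogate labeling functions that fit the source data. We follow this principle. The obstacle is that halfspaces do not form a tractable convex set. No fixed feature space of dimension $2^{o(d)}$ approximates them all pointwise (Klivans and Sherstov, 2010).

### 3.2 Main idea

We build the feature space from the unlabeled points. The following is our main technical result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $\epsilon\in(0,1)$, with*
$$K=C\,d\,(\log d)^C\,(\epsilon^2d)^{-c}.$$
*Given any $x_1,\dots,x_N\in\{0,1\}^d$, a randomized algorithm computes in time $\mathrm{poly}(N)e^K$ at most $e^K$ binary vectors, spanning a subspace $\mathcal F\subseteq\mathbb R^N$. With probability at least $1-2^{-d}$, for every $h\in H$ there is $f\in\mathcal F_1:=\mathcal F\cap[0,1]^N$ with*
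$$\frac1N\sum_{i=1}^N|f_i-h(x_i)|\le\epsilon .$$

For standardized data, polynomials of degree somewhat below $d$ resolve margins somewhat above $d^{-1/2}$. They therefore suffice when the projection of the data on the normal of $h$ has no concentrated spot. To deal with the other directions, we cut the sample into cells that are nearly Gaussian after smoothing. In such a cell, a concentrated direction creates a peak of the characteristic function. We recover that direction from a weakly correlated random guess and cut along it.

Several ingredients have precedents:

- The use of a lucky Gaussian guess comes from Alman et al. (2026).
- Log-determinant potentials for integer data appear in Dunagan and Vempala (2004).
- Decompositions of small entropy into well-behaved measures were developed by Austin (2018) and Eldan (2020).
- Our use of the Poincaré inequality follows the Stein kernel methods of Ledoux et al. (2015) and Courtade et al. (2019).
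- Locating a Fourier peak by a logarithmic gradient resembles the lattice decoder of Dadush et al. (2014).

### 3.3 Formulation of optimization problem

Fix $W\ge1$. The algorithm applies Theorem 1 with accuracy $\epsilon/4$ to all $N$ points, ignoring their labels and their domains. It then returns a minimizer $g$ and the value $V$ of
$$V=\min_{g\in[0,1]^{\mathcal T}}\ \max_{f\in\mathcal F_1}\ \Big\{\widehat{\mathcal L}_P(g,f)-W\,\widehat{\mathcal L}_Q(f,f_Q)\Big\}.\tag{1}$$
The objective is affine in each argument and both feasible sets are polytopes. Dualizing the inner maximum turns (1) into a linear program of size $\mathrm{poly}(N,e^K)$.

## 4. Learning guarantees

### 4.1 Learning bounds and comparisons

The first inequality below says that the computed number $V$ is a valid certificate. The second says that it is small whenever the source covers the target.

**Theorem 2.** *For a suitable $N=e^{O(K)}$, the algorithm runs in time $e^{O(K)}$, and with probability at least $0.9$,*
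$$\widehat{\mathcal L}_P(g,f_P)\le\min_{h\in H}\big\{\mathcal L_P(h,f_P)+W\mathcal L_Q(h,f_Q)\big\}+V+W\epsilon
\qquad\text{and}\qquad V\le\beta_W+W\epsilon .$$

*Proof.* Let $D$ be the dimension bound given by Theorem 1, and take $N=C(D+d)/\epsilon^2$.

Substituting the approximant of $h$ into (1) gives
$$\widehat{\mathcal L}_P(g,h)\le W\widehat{\mathcal L}_Q(h,f_Q)+V+W\epsilon/2 .$$
Also, $\widehat{\mathcal L}_P(g,f_P)\le\widehat{\mathcal L}_P(g,h)+\widehat{\mathcal L}_P(h,f_P)$. By the VC inequality, $\widehat{\mathcal L}_P(h,f_P)$ and $\widehat{\mathcal L}_Q(h,f_Q)$ are within $\epsilon/4$ of their expectations for all $h$. This proves the first claim.

For the second, take $g=f_Q$ in (1). The objective becomes $\frac2N\sum_i\zeta_iL(f_i,f_Q(x_i))$, where $\zeta_i=1$ on $\mathcal T$ and $\zeta_i=-W$ on $\mathcal S$. Condition on the points and on $\mathcal F$. The $\zeta_i$ are then independent, with variance at most $W^2$ and mean $\bar\zeta_i=\frac{P-WQ}{P+Q}(x_i)$. The loss vectors lie in $[0,1]^N$ and in a fixed subspace of dimension at most $D+1$. If $\Pi$ is the projection onto that subspace, then
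$$V\le\frac2N\sum_i(\bar\zeta_i)_++\frac2{\sqrt N}\,|\Pi(\zeta-\bar\zeta)|.\tag{2}$$
The first term is an average of bounded i.i.d. variables with mean $\beta_W$. The second has expectation at most $2W\sqrt{(D+1)/N}$. Hoeffding's and Markov's inequalities finish the proof. ∎

**Corollary 3.** *From unlabeled data, one can compute in time $e^{O(K)}$ a number $\Delta$ such that, with probability at least $0.9$,*
$$\mathrm{disc}(P,Q)-\epsilon\le\Delta\le\beta_1+\epsilon .$$

*Proof.* Use accuracy $\epsilon/8$, and enlarge $\mathcal F$ by the coordinatewise products of pairs of spanning vectors. If $f,f'$ approximate $h,h'$, then $L(f,f')$ belongs to the enlarged $\mathcal F_1$ and approximates $L(h,h')$ within $\epsilon/4$. Set $W=1$ and $\Delta=\max_{f\in\mathcal F_1}|\frac2N\sum_i\zeta_if_i|$. The lower bound follows from the VC inequality, and the upper bound follows as in (2). ∎

**Corollary 4.** *For every distribution over $\{0,1\}^d\times\{0,1\}$, one can learn in time $e^{O(K)}$ a classifier whose expected error exceeds that of the best halfspace by at most $\epsilon$. For each fixed $a<1/2$, intersections and majority votes of $d^a$ halfspaces are PAC learnable over the cube in time $2^{d^{1-\Omega(1)}}$.*

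*Proof.* Divide $N$ examples into training and test points by fair coins, compute $\mathcal F$ from all the points, and minimize the training loss over $\mathcal F_1$. Condition on the points, the labels and $\mathcal F$. As in (2), the largest difference between training and test loss over $\mathcal F_1$ has expectation at most $2\sqrt{(D+1)/N}$. The expected test loss is therefore within $O(\epsilon)$ of the optimum.

To classify a new point, insert it at a random position as a test point. By symmetry, its expected loss is the expected test loss. Rescaling $\epsilon$ gives the first claim.

Under any distribution, an intersection or majority vote of $k$ halfspaces has correlation $\Omega(1/k)$ with one of them or with a constant. Taking $\epsilon$ a small multiple of $1/k$ gives a weak learner, after repetition and validation. Boosting (Freund, 1995) gives the second claim. ∎

### 4.2 Optimality of the accuracy range

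In the problem $\mathrm{LPN}_n$, one sees pairs $(x,y)$ with $x$ uniform in $\{0,1\}^n$. The task is to distinguish independent uniform labels from the parity of an unknown nonempty set $S$ of coordinates, flipped with probability $1/4$. The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003). Statistical query algorithms need $2^{\Omega(n)}$ (Kearns, 1998).

The following is the standard reduction from parities to halfspaces (Kalai et al., 2008; Feldman, 2012), stated for our setting.

**Theorem 5.** *Let $n=\min\{d,\lfloor1/(1000\epsilon^2)\rfloor\}\ge1$. Any algorithm with the guarantee of Corollary 3 solves $\mathrm{LPN}_n$ with polynomial overhead. So does any algorithm with the guarantee of Theorem 2 for $W=1$ and $N\ge C/\epsilon^2$.*

*Proof.* Pad $x$ with uniform bits. Let $Q$ be uniform and let $P$ be the law of $x$ given $y=0$. For independent labels $P=Q$, so $\Delta\le\epsilon$ and $V\le\epsilon$.

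For a noisy parity, $P=(1+\chi_S/2)Q$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Put $s=|S|$, $j=\lfloor(s-1)/2\rfloor$ and $h=1[\sum_{i\in S}x_i\le j]$. Then
$$|\mathbb E_Ph-\mathbb E_Qh|=2^{-s-1}\binom{s-1}{j}\ge\frac1{6\sqrt n}>5\epsilon .$$
Hence $\Delta>\epsilon$.

For $V$, complement $h$ if necessary so that $\mathbb E_Ph>\mathbb E_Qh$, and set $f_Q=0$. The algorithm never sees $f_P$, so its guarantee applies both to $f_P=0$ and to $f_P=h$. With probability at least $0.7$,
$$\mathbb E_Ph-\epsilon\le\widehat{\mathcal L}_P(g,0)+\widehat{\mathcal L}_P(g,h)\le\mathbb E_Qh+2V+2\epsilon ,$$
which gives $V>\epsilon$. ∎

Suppose that $\mathrm{LPN}_n$ has no $2^{n^{1-\Omega(1)}}$ algorithm. Then Corollary 3 and Theorem 5 show that **the discrepancy can be certified to accuracy $d^{-a}$ in time $2^{d^{1-\Omega(1)}}$ if and only if $a<1/2$.**

## 5. Construction of the surrogate set

We now prove Theorem 1. Put
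$$\rho=\epsilon^2d,\qquad\lambda=\rho^{c},\qquad\delta=d^{-5},$$
where $c>0$ is a small constant chosen last. We may assume that $d$ is large and that $\lambda\ge\log^3d$. Otherwise $K$ exceeds a large multiple of $d$, and the indicators of all points of the cube suffice.

We write $u\lesssim v$ for $u\le\lambda^Cv$, where $C$ does not depend on $c$. Any such factor $\lambda^C$ can be made smaller than a prescribed positive power of $\rho$, and $\rho\le d$.

### 5.1 Regular cells

A *cell* is a nonempty set of sample indices, with the uniform distribution. Its *rank* $r$ is the dimension of its affine hull. *Standard coordinates* identify that hull with $\mathbb R^r$ so that a random point $x$ has mean $0$ and covariance $I$. In these coordinates let
$$Y=x+\sqrt\lambda\,\gamma,$$
where $\gamma$ always denotes an independent standard Gaussian vector.

A cell $E$ is *spread* if every proper affine subspace of its hull misses at least $\delta|E|$ points. To *trim* a cell, greedily extract disjoint affine bases of its hull. If at least $\delta|E|$ bases are found, the cell is spread and is left unchanged. Otherwise, discard the extracted points and repeat. Each repetition discards a fraction at most $(d+1)\delta$ and lowers the rank.

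**Lemma 6.** *There is a function $\Psi$ on spread cells, with $0\le\Psi\le Cd\log d$, having the following property. Partition a spread cell $E$, let $U$ be the part containing $x$, and let $E'$ be that part after trimming. Then, in the standard coordinates of $E$,*
$$\mathbb E\big[\Psi(E')1_{x\text{ kept}}\big]\le\Psi(E)-\mathbb E\big|\mathbb E[x\mid U]\big|^2-\lambda I(U;Y).$$

The proof is in Appendix A. Let $\mathrm{ent}$ denote binary entropy. Two kinds of splits, into parts of masses $q$ and $1-q$, lower the expected potential by at least $\frac\lambda2\mathrm{ent}(q)$.

*Bottlenecks.* Consider the reversible chain that draws $Y$ and then resamples $x$ from its posterior. Suppose a set $F$ of mass $q\le1/2$ has conductance at most $1/64$. This means $\mathbb E[p(1-p)]\le q/64$, where $p=\Pr(F\mid Y)$. By concavity, $\mathbb E\,\mathrm{ent}(p)\le\mathrm{ent}(q/32)\le\mathrm{ent}(q)/2$. Hence $I(U;Y)\ge\mathrm{ent}(q)/2$.

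*Heavy directions.* A nonzero vector, normalized to a unit vector $v$, is *heavy* if
$$q:=\Pr(\langle v,x\rangle\ge u)\ge e^{-u^2/\lambda}\quad\text{for some }u\ge\sqrt\lambda .$$
Splitting on this event lowers the potential by at least $qu^2$, while $\mathrm{ent}(q)\le q\log(e/q)\le2qu^2/\lambda$.

Set $A=10^5$. Let $\mathrm{He}_k$ be the Hermite tensors, defined by
$$e^{v\cdot x-v\cdot v/2}=\sum_k\frac1{k!}\langle\mathrm{He}_k(x),v^{\otimes k}\rangle .$$
Tensor norms are Euclidean, and $W_2$ is the Wasserstein distance.

**Lemma 7.** *Suppose the chain has spectral gap at least $1/A$. Then:*

*(a) For every tensor $B$ of order $k$, $\ \mathbb E\langle B,\mathrm{He}_k(x)\rangle^2\le C_k\lambda^kd^{\lfloor k/3\rfloor}\|B\|^2$.*

*(b) For $a\ge2\lambda$, $\ W_2\big(x+\sqrt a\gamma,\ \mathcal N(0,(1+a)I)\big)\lesssim\sqrt d/a$.*

The proof is in Appendix B. In such a cell $R$, part (a) with $B=I$ shows that the shell
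$$R_1=\big\{x\in R:\ \big||x|^2-r\big|\le\lambda^2\sqrt d\big\}$$
has mass at least $0.99$. On this shell $|x|^2\le2d$.

We cannot test all directions for heaviness, so we specify those that matter. Let $\mathcal G$ be the set of numbers $2^jd^{-0.46}$, $j\ge0$, that are at most $1/(4\lambda^2)$. For $\tau\in\mathcal G$, put $\eta=\tau^{3/2}$ and define
$$a_\tau(x)=\log\mathbb E_{x'\sim R}\big[1_{R_1}(x')\,e^{\tau\langle x,x'\rangle-\tau^2|x'|^2/2}\big],$$
$$\Lambda(z)=\log\mathbb E_{x'\sim R}\big[1_{R_1}(x')\,e^{\langle z,x'\rangle-(\tau^2+\eta)|x'|^2/2}\big].$$
Let $\nu_x$ and $\pi_z$ be the distributions of $x'$ obtained by normalizing these two integrands. The mean of $\pi_z$ is $m(z)=\nabla\Lambda(z)$. Draw
$$x\sim R,\qquad x'\sim\nu_x,\qquad z=\tau x+\eta x'+\sqrt\eta\,\gamma.\tag{3}$$

A spread cell is *regular* if its spectral gap is at least $1/A$ and, for each $\tau\in\mathcal G$, the vector $m(z)$ is heavy with probability at most $1/d$. Cells of rank zero are regular.

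Put $\psi=2\Psi/\lambda$, and let $K_0=Cd\log d/\lambda$ be its upper bound.

**Lemma 8.** *In time $\mathrm{poly}(N,d)$, with failure probability at most $e^{-d^2}$, a spread cell $E$ can be divided into regular cells and discarded points. If $R$ denotes the cell containing $x$, then*
$$\mathbb E\Big[\Big(\log\frac{|E|}{|R|}+\psi(R)\Big)1_{x\text{ kept}}\Big]\le\psi(E)+1 .$$
*The discarded fraction is at most $d(d+1)\delta$.*

*Proof.* Estimate the transition matrix of the chain to inverse polynomial accuracy by sampling. By the algorithmic Cheeger inequality (Sinclair and Jerrum, 1989), a chain with gap $\kappa$ yields a set of conductance at most $\sqrt{2\kappa}$. Thus we either find a bottleneck or certify a gap of $1/A$. In the latter case, draw polynomially many samples from (3) and test each $m(z)$ for heaviness by sorting.

If a split is found, make it, trim both parts and recurse. There are at most $N$ splits. At each one, the expected logarithmic decrease in size is $\mathrm{ent}(q)$, which is at most the expected decrease of $\psi$. Along any path there are at most $d$ discarding steps, and together they shrink the cell by a factor less than $e$. Summing over the splits proves the lemma. ∎

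### 5.2 Regular cells are nearly Gaussian

Consider the Mehler kernel
$$\mathcal M_\tau(x,x')=(1-\tau^2)^{-r/2}\exp\Big(\frac{\tau\langle x,x'\rangle-\tau^2(|x|^2+|x'|^2)/2}{1-\tau^2}\Big).$$
The logarithm of its mean over independent pairs is the order-two Rényi divergence between the smoothed distribution and the standard Gaussian. We need this divergence to be much smaller than $\tau^2d$.

**Proposition 9.** *A regular cell $R$ has an efficiently computable subset $R^\circ\subseteq R_1$, of mass at least $0.9$, such that for all $\tau\in\mathcal G$,*
$$\mathbb E_{x,x'\sim R^\circ}\mathcal M_\tau(x,x')\le d^C\exp(\lambda^C\tau^{9/4}d).$$

*Proof.* Fix $\tau$ and draw $z$ as in (3). Given $x$, the quantity $\Lambda(z)-a_\tau(x)$ is the log-density of $\eta x'+\sqrt\eta\gamma$ with respect to $\mathcal N(0,\eta I)$, evaluated at that random vector. Its conditional mean is a relative entropy. Therefore
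$$a_\tau(x)\le\mathbb E[\Lambda(z)\mid x].\tag{4}$$

Apply Lemma 7(b) with $a=\tau^{-1/2}$, and recall that $|x'|\le\sqrt{2d}$. We obtain a coupling of $z$ with $Z\sim\mathcal N(0,(\tau^2+\eta)I)$ such that $\mathbb E|z-Z|^2\lesssim\eta^2d$. Since $\mathbb Ee^{\Lambda(Z)}\le1$, we have $\mathbb E\Lambda(Z)_+\le1$. By convexity,
$$\Lambda(z)\le\Lambda(Z)+|m(z)|\,|z-Z|.\tag{5}$$

Next we bound $m=m(z)$. If $m\ne0$ is not heavy and $v=m/|m|$, integrating the tail bound gives $\mathbb E_R\exp(\langle v,x\rangle_+^2/2\lambda)\le e$. The entropy inequality then yields
$$\frac{|m|^2}{2\lambda}\le1+\mathrm{KL}(\pi_z\|R)\le1+|z||m|-\Lambda(z).$$
Jensen's inequality on $R_1$ gives $\Lambda(z)\ge-1-2|z|-2\eta d$. Consequently $|m|^2\lesssim|z|^2+\eta d+1$.

Heavy vectors occur with probability at most $1/d$, and always $|m|^2\le2d$. Since $\mathbb E|z|^2\le C\eta d$ and $\eta d\ge1$, it follows that $\mathbb E|m(z)|^2\lesssim\eta d$. Combining (4), (5) and Cauchy–Schwarz,
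$$\mathbb E\,a_\tau(x)_+\le1+\lambda^C\eta^{3/2}d=1+\lambda^C\tau^{9/4}d .$$

Let $R^\circ$ consist of the points of $R_1$ with $a_\tau(x)\le20|\mathcal G|\,\mathbb E(a_\tau)_+$ for every $\tau\in\mathcal G$. By Markov's inequality its mass is at least $0.9$. For $x,x'\in R_1$,
$$\log\mathcal M_\tau(x,x')\le\tau\langle x,x'\rangle-\tfrac12\tau^2|x'|^2+\tau^2\lambda^2\sqrt d+C\tau^3d .$$
The last two terms are $\lesssim\tau^{9/4}d$. Averaging over $x'$ and using $|\mathcal G|\le\log_2d$ completes the proof. ∎

### 5.3 Recovering concentrated directions

Fix a regular cell $R$ and keep its standard coordinates. For $z\in\mathbb C^r$, define
$$\varphi(z)=\mathbb E_{x\sim R^\circ}e^{iz\cdot x},\qquad\mathcal D(z)=\mathrm{Re}\Big(z+\frac{\nabla\varphi(z)}{\varphi(z)}\Big),$$
where the dot product is bilinear. Let $\mathcal N_s$ be the complex Gaussian law whose real and imaginary parts are independent $\mathcal N(0,\frac s2I)$ vectors.

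A *guess of variance $s$* draws $z\sim\mathcal N_s$ and returns $\mathcal D(z)$ normalized to unit length. The *allowed variances* are $d^{-1/2}$ and $\tau/2$ for $\tau\in\mathcal G$.

**Proposition 10.** *Let $\Theta=\lambda^{C}$ for a large enough absolute constant $C$, and put $t_{\max}=\lambda^2\Theta/\epsilon$. Suppose that $w$ is a real unit vector and that*
$$t\,|\varphi(tw)|\ge\Theta\quad\text{for some }0<t\le t_{\max}.\tag{6}$$
*Then a guess of some allowed variance returns $v$ with $|v-w|\le1/10$ with probability at least $\exp(-\lambda^Cd\rho^{-1/18})$.*

*Proof.* Put $\xi=tw$ and $G(u)=\varphi(\xi+u)\,e^{u\cdot u/2}$. Then
$$\mathcal D(\xi+u)=\xi+\mathrm{Re}\,\frac{\nabla G(u)}{G(u)}.\tag{7}$$
For $s<1$, define $\mathcal E(s)=\mathbb E|\nabla G|^2/\mathbb E|G|^2$, with expectations under $\mathcal N_s$.

*Step 1: if $\mathcal E(s)\le t^2/800$, a guess of variance $s$ succeeds with probability at least $\frac14e^{-8t^2/s}$.*

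Let $\pi$ be the law proportional to $|G|^2\mathcal N_s$. By (7) and Markov's inequality, $|\mathcal D(\xi+u)-\xi|\le t/20$ with $\pi$-probability at least $1/2$. This event implies success.

The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(\pi\|\mathcal N_s)\le s\mathcal E(s)$. It follows that $|\mathbb E_\pi\mathrm{Re}\,u|^2\le s\,\mathrm{KL}(\pi\|\mathcal N_s)\le t^2$. The law of $\xi+u$ therefore has relative entropy
$$\mathrm{KL}(\pi\|\mathcal N_s)+\frac{t^2+2\langle\xi,\mathbb E_\pi\mathrm{Re}\,u\rangle}{s}\le\frac{4t^2}s$$
with respect to $\mathcal N_s$. Data processing, applied to the success event, proves the claim.

*Step 2: the Taylor expansion of $G$.*

The homogeneous parts of $G$ are orthogonal under $\mathcal N_s$, and
$$\mathbb E|G|^2=\sum_kb_ks^k,\qquad\mathbb E|\nabla G|^2=\sum_kk\,b_ks^{k-1},\qquad b_k=\frac1{k!}\big\|\mathbb E_{R^\circ}[e^{i\xi\cdot x}\mathrm{He}_k(x)]\big\|^2 .$$
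Evaluating the Gaussian integral directly gives, for $\tau\in\mathcal G$,
$$\sum_kb_k\tau^k=\mathbb E_{x,x'\sim R^\circ}\big[e^{i\xi\cdot(x-x')}\mathcal M_\tau(x,x')\big]\le d^C\exp(\lambda^C\tau^{9/4}d).\tag{8}$$
For small $c$ we have $t_{\max}\le\sqrt d$, so $b_0\ge\Theta^2/t^2\ge1/d$.

*Step 3: high frequencies.*

Take $s=\tau/2$, and let $\bar k=s\mathcal E(s)$ be the mean of $k$ under the weights $b_ks^k$. Jensen's inequality gives $2^{\bar k}\le\sum_kb_k\tau^k/b_0$. For $\tau\ge d^{-4/9}$, inequality (8) therefore implies
$$\mathcal E(\tau/2)\le\lambda^{C_1}\tau^{5/4}d,$$
where $C_1$ is an absolute constant that does not depend on $\Theta$.

Suppose $t^2\ge2400\lambda^{C_1}d^{4/9}$. Choose the largest $\tau\in\mathcal G$ with $\lambda^{C_1}\tau^{5/4}d\le t^2/800$. It is at least $d^{-4/9}$, so Step 1 applies. By maximality, either $t^2\lesssim\tau^{5/4}d$ or $1\lesssim\tau$. Since $t^2\lesssim d/\rho$,
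$$t^2/s\lesssim d\,(t^2/d)^{1/5}+t^2\lesssim d\rho^{-1/5}.$$

*Step 4: low frequencies.*

Otherwise $t^2\lesssim d^{4/9}$. Take $s=d^{-1/2}$. At $\tau=d^{-0.46}$, the right side of (8) is at most $d^C$, and $s/\tau=d^{-0.04}$. Hence there is an absolute constant $k_0$ such that
$$\sum_{k>k_0}k\,b_ks^{k-1}\le1 .$$
For $1\le k\le k_0$, Lemma 7(a) and Cauchy–Schwarz give $b_k\lesssim d^{\lfloor k/3\rfloor}\le s^{-(k-1)}$.

Thus $\mathcal E(s)\le\lambda^{C_2}/b_0\le\lambda^{C_2}t^2/\Theta^2$, where $C_2$ does not depend on $\Theta$. For $\Theta$ a large enough power of $\lambda$, Step 1 applies, and
$$t^2/s\lesssim d^{17/18}\le d\rho^{-1/18}.\qquad∎$$

When (6) fails, polynomials suffice.

**Lemma 11.** *If (6) fails for a unit vector $w$, then every halfspace $1[\langle w,x\rangle\ge a]$ has mean absolute error at most $\epsilon/5$ on $R^\circ$ from a polynomial of degree $\lesssim d/\sqrt\rho$ with values in $[0,1]$ on $R^\circ$.*

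*Proof.* We have $|\varphi(tw)|\le\min(1,\Theta/t)$ for $0<t\le t_{\max}$. By Esseen's (1966) inequality,
$$\Pr_{R^\circ}\big(|\langle w,x\rangle-a|\le1/t_{\max}\big)\le\frac C{t_{\max}}\int_0^{t_{\max}}|\varphi(tw)|\,dt\le\frac{C\Theta\log d}{t_{\max}}\le\frac\epsilon{10}.$$

For $0<\theta<1$, there is a polynomial of degree $O(\theta^{-1}\log(10/\epsilon))$ that maps $[-1,1]$ to $[0,1]$ and is within $\epsilon/10$ of the step function outside $(-\theta,\theta)$ (see Gilyén et al., 2019). On $R^\circ$ we have $|\langle w,x\rangle|\le\sqrt{2d}$, so we may assume $|a|\le\sqrt{2d}$. Rescaling gives degree $O(\sqrt d\,t_{\max}\log d)\lesssim d/\sqrt\rho$. ∎

### 5.4 Proof of Theorem 1

**The tree.** Let $n_0=\lambda^C$, with $C$ large enough for the duration bound below. We build a tree of spread cells, rooted at the trimmed sample. A node $E$ is expanded as follows.

1. Apply Lemma 8. Merge all regular cells of size less than $e^{-4K_0}|E|$ into one *remainder*.
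2. In every other regular cell $R$, compute $R^\circ$. If its rank is positive, make $\lceil d^3e^{d/(\lambda n_0)}\rceil$ guesses of each allowed variance.
3. For each guess $v$, cut $R^\circ$ into slabs of width $1/10$ according to $\langle v,x\rangle$.
4. Consider the remainder, the sets $R\setminus R^\circ$ and all the slabs. Discard any of these sets that holds less than a fraction $\delta$ of the cell ($E$ or $R$) from which it was formed. Trim the others. They are the children of $E$.

We delete nodes of depth greater than $n_0$ and nodes of size less than $e^{-CK_0\log d}N$.

The space $\mathcal F$ is spanned by two families. The first consists of the indicators of the nodes. The second consists of the products of each $1_{R^\circ}$ with all monomials in the Boolean coordinates, up to the degree in Lemma 11.

**Size.** A sample point lies in at most $d^4e^{d/(\lambda n_0)}$ children of any node. Since every node has size at least $e^{-CK_0\log d}N$, there are $e^{O(K_0\log d)}$ nodes. Each node has at most $e^{4K_0}$ unmerged regular cells. For small $c$, the number of monomials is at most $e^{d/\lambda}$. Hence the dimension is $\exp(O(d\log^2d/\lambda))$, and the running time is as claimed.

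**Success of the guesses.** There are $2^{O(d^2)}$ halfspaces over the cube. Fix an affine function $M$ representing each. In a regular cell $R$, write $M=\mu_R+\sigma_R\langle w,x\rangle$ with $|w|=1$.

For small $c$, the success probability in Proposition 10 is at least $e^{-d/(\lambda n_0)}$. So if (6) holds, some guess is within $1/10$ of $w$, except with probability $e^{-d^3}$. By a union bound, with probability at least $1-2^{-d}$ this holds for all cells and all halfspaces, and all calls to Lemma 8 succeed. We assume this from now on.

**A walk for a fixed halfspace.** Fix $h=1[M\ge0]$ and send a uniformly random sample point down the tree. At a node $E$, let $\mu_E$ and $\sigma_E$ be the mean and standard deviation of $M$. Apply the first rule that fits.

- (i) If $|\mu_E|\ge d\,\sigma_E$, stop. By Chebyshev's inequality, $h$ equals a constant on all but a fraction $d^{-2}$ of $E$.
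- (ii) If $x\in R^\circ$, and either $\sigma_R=0$ or (6) fails, stop. A constant or the polynomial of Lemma 11 approximates $h$ on $R^\circ$.
- (iii) If $x\in R^\circ$, move to its slab for the first guess within $1/10$ of $w$.
- (iv) Otherwise, move to the child formed from $R\setminus R^\circ$ or from the remainder.

The point is *lost* if it is discarded or if its next node was deleted. The sets on which the walk stops are disjoint. Using the indicated approximants on them, and zero elsewhere, defines $f\in\mathcal F_1$ with error at most
$$\epsilon/5+d^{-2}+\Pr(\text{lost}).$$
Discards have total probability $O(n_0d^2\delta)=O(d^{-2})$. It remains to bound the probability of exceeding the depth limit or the size limit.

**Contraction.** Let $\sigma'$ be the standard deviation of $M$ at the next node, or zero if the walk ends. By Lemma 8 and Markov's inequality, the remainder has mass at most $1/3$. Rule (iv) therefore has probability at most $1/3+1/10$. By Cauchy–Schwarz and the law of total variance, it contributes at most $0.66\,\sigma_E$ to $\mathbb E\sigma'$.

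Under rule (iii), compare $\langle w,x\rangle$ with the midpoint of the slab. The difference has $L^2(R)$ norm at most $|w-v|+1/20\le0.15$. Since $\mathbb E\sigma_R\le\sigma_E$, we obtain
$$\mathbb E\sigma'\le0.85\,\sigma_E.\tag{9}$$

**Duration.** Condition on the walk reaching an unmerged regular cell $R$ with $\sigma_R>0$. Lemma 7(a) with $k=2$ gives $\mathbb E_RM^4\lesssim(\mathbb E_RM^2)^2$. By the Paley–Zygmund inequality, $|M(x)|\ge\sigma_R/2$ with probability at least $\lambda^{-C}$.

On any later node $E$ where rule (i) does not apply, $\mathbb E_E|M|\le(d+1)\sigma_E$. By (9) and Markov's inequality, the probability that $|M(x)|\ge\sigma_R/2$ and that the walk survives $\ell+2$ further steps is at most $2(d+1)\,0.85^\ell$. This is less than $1/d$ for some $\ell=O(\log d)$.

The walk thus ends within $O(\log d)$ steps with probability at least $\lambda^{-C}/2$. If $\sigma_R=0$, it ends by the next node. Since the remainder has mass at most $1/3$, the same conclusion holds from every node, with probability at least $\lambda^{-C}/3$. For a suitable $n_0=\lambda^C$, the depth limit is exceeded with probability at most $1/d$.

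**Cell sizes.** Let the *cost* of a move from $E$ to $E'$ be $\log(|E|/|E'|)$. By construction, every cost is at most $4K_0+O(\log d)\le5K_0$. We claim that
$$\mathbb E\big[(\text{cost}+\psi(E'))\,1_{\text{move}}\big]\le\psi(E)+O(\log d).\tag{10}$$

Start from Lemma 8. For points in unmerged cells, steps 3 and 4 add $O(\log d)$ to the cost, and by Lemma 6 they do not increase the expected potential. A point of the remainder was charged at least $4K_0$ in Lemma 8. After merging, its cost and potential total at most $K_0+O(\log d)$. This proves (10).

By (10), the expected remaining cost from any node is at most $K_0+O(n_0\log d)\le2K_0$. So the remaining cost reaches $4K_0$ with probability at most $1/2$. Restart this estimate each time that amount is reached. The overshoot is at most $5K_0$, so
$$\Pr(\text{total cost}>9K_0j)\le2^{-j}.$$
The size limit is therefore violated with probability at most $1/d$.

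Altogether $\Pr(\text{lost})=O(1/d)$. Since $\epsilon\ge d^{-1/2}$, the error of $f$ is at most $\epsilon$. ∎

## 6. Conclusion

For halfspaces over the Boolean cube, certified adaptation requires no distributional assumption to run in time $2^{d^{1-\Omega(1)}}$, at every accuracy polynomially coarser than $d^{-1/2}$. Under the hardness of noisy parities, that range cannot be enlarged.

The result is sharp in the range of accuracies, but we do not claim that its running time is optimal. The constant $c$ is small, and the sample size is itself subexponential. The potential of Lemma 6 uses the integrality of the inputs, so the proof does not cover real inputs of unbounded precision.

## Appendix A. Proof of Lemma 6

For a cell $E$, use coordinates given by a basis of the lattice of integer vectors parallel to its hull. Let $\Sigma_E$ be the covariance in these coordinates. For $\Gamma\succ0$, put $I_\Gamma(E)=I(x;x+\Gamma^{1/2}\gamma)$. With $b=\log((d+1)/\delta)$, define
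$$F_\theta(E,\Gamma)=\theta I_\Gamma(E)+\mathrm{tr}(\Gamma^{-1}\Sigma_E)+\log\det\Gamma+rb,$$
$$\Phi_\theta(E)=\min_{\Gamma\succ0}F_\theta(E,\Gamma),\qquad\Psi=\Phi_0+\Phi_\lambda .$$
The minimum exists by coercivity and does not depend on the lattice basis. In rank zero we set $\Psi=0$.

**Determinants and range.** Project a spread cell onto any $j$ of these coordinates. Then $j+1$ independent points are affinely independent with probability at least $\delta^j$. When they are, the determinant of their differences is a nonzero integer. The expected square of that determinant is $(j+1)!$ times the determinant of the projected covariance. Hence every principal minor of $\Sigma_E$ of order $j$ is at least
$$\delta^j/(j+1)!\ge e^{-jb}.\tag{11}$$
Since $\mathrm{tr}(\Gamma^{-1}\Sigma_E)+\log\det\Gamma\ge\log\det\Sigma_E$, it follows that $\Phi_\theta\ge0$.

In the other direction, $\det\Sigma_E\le d^r$, because Euclidean variances are at most $d$ and the lattice has covolume at least one. Choosing $\Gamma=(1+\theta)\Sigma_E$ gives $\theta I_\Gamma\le r/2$. Thus $\Psi\le Cd\log d$.

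**The minimizer.** Adding $tvv^\top$ to $\Gamma^{-1}$ is equivalent to making one more observation $\sqrt t\langle v,x\rangle+\mathcal N(0,1)$. This increases $I_\Gamma$ by an amount between $0$ and $\frac t2v^\top\Sigma_Ev$. Perturbing the minimizer $\Gamma_\theta$ in both directions therefore gives
$$\Sigma_E\preceq\Gamma_\theta\preceq(1+\theta/2)\Sigma_E.\tag{12}$$

**Passing to a part.** Let $E'\subseteq U\subseteq E$, where $E'$ is spread of rank $r'$, and write $\Gamma=\Gamma_\theta$. Choose the lattice basis so that its first $r'$ vectors form a basis for the lattice of $E'$.

Let $\Gamma'=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$. Then $\Gamma'^{-1}$ is the restriction of $\Gamma^{-1}$, so the information and trace terms of $E'$ are the same for $\Gamma'$ and $\Gamma$. By (11) and (12),
$$\det\Gamma'=\det\Gamma/\det\Gamma_{22}\le e^{(r-r')b}\det\Gamma .$$

Put $p=|E'|/|U|$. Concavity and nonnegativity give $pI_\Gamma(E')\le I_\Gamma(U)$ and $p\Sigma_{E'}\preceq\Sigma_U$. Also $\log\det\Gamma+rb\ge0$. Therefore
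$$p\,\Phi_\theta(E')\le\theta I_\Gamma(U)+\mathrm{tr}(\Gamma^{-1}\Sigma_U)+\log\det\Gamma+rb .$$

Average over $U$. By the chain rule and the law of total covariance, the right side becomes
$$\Phi_\theta(E)-\theta\,I(U;x+\Gamma_\theta^{1/2}\gamma)-\mathrm{tr}\big(\Gamma_\theta^{-1}\mathrm{Cov}(\mathbb E[x\mid U])\big).$$
For $\theta=0$ we have $\Gamma_0=\Sigma_E$, so the trace equals $\mathbb E|\mathbb E[x\mid U]|^2$ in standard coordinates. For $\theta=\lambda$ we have $\Gamma_\lambda\preceq\lambda\Sigma_E$, so the information is at least $I(U;Y)$ by data processing. Adding the two bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 7

The gap assumption says that the squared maximal correlation of $x$ and $Y$ is at most $1-1/A$. With the Gaussian Poincaré inequality, this gives
$$\mathrm{Var}\,u(Y)\le A\,\mathbb E\,\mathrm{Var}(u(Y)\mid x)\le A\lambda\,\mathbb E|\nabla u(Y)|^2 .$$
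Thus $X=Y/\sqrt{1+\lambda}$ has mean $0$, covariance $I$ and Poincaré constant at most $A$.

Let $p$ be a smooth vector field and let $J=\mathbb E\nabla p(X)$. Cauchy–Schwarz and two applications of the Poincaré inequality give
$$\big|\mathbb E[\langle X,p(X)\rangle-\mathrm{div}\,p(X)]\big|=\big|\mathbb E\langle X,p(X)-JX\rangle\big|\le A\sqrt r\,\big(\mathbb E\|\nabla^2p(X)\|^2\big)^{1/2}.\tag{13}$$

**Part (a).** Let $q_k$ be the supremum of $\mathbb E\langle B,\mathrm{He}_k(X)\rangle^2$ over symmetric tensors of norm one. Thus $q_0=1$, and we set $q_k=0$ for $k<0$. Let $B_i$ be the $i$th slice of $B$ and put $p_i=\langle B_i,\mathrm{He}_{k-1}\rangle$. The Hermite identities read
$$\partial_i\langle B,\mathrm{He}_k\rangle=kp_i,\qquad\langle B,\mathrm{He}_k(X)\rangle=\langle X,p(X)\rangle-\mathrm{div}\,p(X).$$
The Poincaré inequality bounds the variance and (13) bounds the mean. Hence $q_k\le C_k(q_{k-1}+d\,q_{k-3})$, and by induction $q_k\le C_kd^{\lfloor k/3\rfloor}$.

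The generating function shows that $\mathrm{He}_k(x)=(1+\lambda)^{k/2}\,\mathbb E[\mathrm{He}_k(X)\mid x]$. Jensen's inequality now gives (a).

**Part (b).** Let $Z=X+\sqrt\alpha\gamma$ have density $f$, and put $e(z)=\nabla\log f(z)+z/(1+\alpha)$. For a smooth compactly supported vector field $v$, let $p(y)=\mathbb Ev(y+\sqrt\alpha\gamma)$. Gaussian integration by parts gives
$$(1+\alpha)\,\mathbb E\langle e(Z),v(Z)\rangle=\mathbb E[\langle X,p(X)\rangle-\mathrm{div}\,p(X)].$$
Bessel's inequality for the second Hermite coefficients gives $\mathbb E\|\nabla^2p(X)\|^2\le2\alpha^{-2}\,\mathbb E|v(Z)|^2$. By (13) and duality,
$$(1+\alpha)\big(\mathbb E|e(Z)|^2\big)^{1/2}\le A\sqrt{2r}/\alpha .$$
By the Gaussian logarithmic Sobolev and Talagrand inequalities, the left side is at least $W_2(Z,\mathcal N(0,(1+\alpha)I))$. Take $\alpha=(a-\lambda)/(1+\lambda)$ and rescale by $\sqrt{1+\lambda}$. ∎
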